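# Conditional central limit theorems for the logistic lasso: a counterexample and a short proof of a corrected statement

Claude

*Autonomous unpublished manuscript*

## Abstract

This article revisits the main theoretical result of Duchemin and De Castro (arXiv:2203.15348), a central limit theorem (CLT) for logistic regression conditional on the model selected by the lasso. **The result is false as stated, in both its saturated and its selected form, so it has no proof at full strength.** A design with one column gives a counterexample. We also show that conditional means and covariances cannot decide whether the conclusion holds.

We then prove a corrected statement by a short argument. If the selection probability stays away from zero, both conditional CLTs hold exactly when this probability is asymptotically unchanged by perturbations of order $N^{-1/2}$ of the selected coefficients. The condition remains sufficient for selection probabilities as small as $e^{-o(N)}$, and the number of predictors is arbitrary. The proof consists of one change of measure and one minimization over a ball.

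## 1 Introduction

When the same data are used to choose a model and to test its coefficients, classical reference distributions may no longer apply. Post-selection inference accounts for this by conditioning on the choice that was made. For the logistic lasso, the conditional law lives on a complicated subset of $\{0,1\}^N$, which makes Gaussian approximations attractive.

Duchemin and De Castro [DDC] introduced the SIGLE procedure for this problem. They support it with a conditional CLT, stated for the sufficient statistic (their Theorem 2) and for the maximum likelihood estimator, or MLE (their Theorem 3). Our aim was to simplify its proof. Since the statement is false, we disprove it, locate the faulty step, and give a short proof of the same conclusions under a corrected hypothesis.

### 1.1 Post-selection inference for logistic regression

Let $\xi(t)=\log(1+e^t)$ and $\sigma=\xi'$, so that $0<\sigma'\le 1/4$ and $|\sigma''|\le1$. For $\eta\in\mathbb R^N$, let $\mathbb P_\eta$ be the law of a vector $Y=(y_i)$ of independent Bernoulli variables with means $\sigma(\eta_i)$. Given a design $\mathbf X\in\mathbb R^{N\times d}$ and a parameter $\vartheta^*\in\mathbb R^d$, put
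$$\eta^*=\mathbf X\vartheta^*,\qquad \pi^*=\sigma(\eta^*),\qquad \mathbb P=\mathbb P_{\eta^*}.$$

For $\lambda>0$, the logistic lasso minimizes the convex and coercive function
$$\vartheta\mapsto\sum_{i=1}^N\big\{\xi((\mathbf X\vartheta)_i)-y_i(\mathbf X\vartheta)_i\big\}+\lambda\|\vartheta\|_1 .$$
A vector $\hat\vartheta$ is a minimizer if and only if
$$\widehat S:=\lambda^{-1}\mathbf X^\top\big(Y-\sigma(\mathbf X\hat\vartheta)\big)\ \text{ is a subgradient of }\|\cdot\|_1\text{ at }\hat\vartheta. \tag{1}$$
As $\xi$ is strictly convex, all minimizers share the same $\mathbf X\hat\vartheta$. Hence $\widehat S=\widehat S(Y)$ is well defined.

The *selection event* of a set $M\subseteq[d]$ of size $s\ge1$ is
$$E_M=\big\{Y\in\{0,1\}^N:\ \{k:|\widehat S_k(Y)|=1\}=M\big\}.$$
We assume that it is nonempty and write $\overline{\mathbb P}=\mathbb P(\,\cdot\mid E_M)$, with expectation $\overline{\mathbb E}$.

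### 1.2 A characterization of the selection event

For $\theta\in\mathbb R^s$, set
$$\Xi(\theta)=\mathbf X_M^\top\sigma(\mathbf X_M\theta),\qquad H_N(\theta)=\nabla\Xi(\theta)=\mathbf X_M^\top\mathrm{Diag}(\sigma'(\mathbf X_M\theta))\mathbf X_M .$$
If $\mathbf X_M$ has full column rank, then $H_N$ is positive definite everywhere, so $\Xi$ is injective. The next lemma is the logistic case of [DDC, Theorem 1], which our counterexamples do not affect.

**Lemma 1.** *Let $S\in\{\pm1\}^s$. Then $Y\in E_M$ and $\widehat S_M(Y)=S$ if and only if some $\theta\in\mathbb R^s$ satisfies*
$$\Xi(\theta)=\mathbf X_M^\top Y-\lambda S,\qquad S_k\theta_k\ge0\ \ \forall k,\qquad \|\mathbf X_{-M}^\top(Y-\sigma(\mathbf X_M\theta))\|_\infty<\lambda. \tag{2}$$

*Proof.* On $E_M$, every minimizer $\hat\vartheta$ vanishes outside $M$, and (1) gives (2) with $\theta=\hat\vartheta_M$. Conversely, a solution of (2), extended by zeros, satisfies (1) with $\widehat S_M=S$ and $\|\widehat S_{-M}\|_\infty<1$. ∎

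### 1.3 What is claimed in [DDC]?

The integer $s$ is fixed, while $d,\mathbf X,M,\lambda$ and $\vartheta^*$ may depend on $N$. The standing assumption is that there are constants $K,c,C>0$ such that, for all large $N$,
$$\max_{i\in[N],\,j\in M}|\mathbf X_{ij}|\le K,\qquad cN\,\mathrm{Id}\preceq\mathbf X_M^\top\mathbf X_M\preceq CN\,\mathrm{Id}. \tag{D}$$

Let $\overline\pi$ and $\overline\Gamma$ be the mean and the covariance matrix of $Y$ under $\overline{\mathbb P}$, and let
$$\overline G_N=\mathbf X_M^\top\mathrm{Diag}\big(\overline\pi_i(1-\overline\pi_i)\big)\mathbf X_M .$$
Define the MLE $\widehat\theta$ and its centering $\overline\theta$, when they exist, by $\Xi(\widehat\theta)=\mathbf X_M^\top Y$ and $\Xi(\overline\theta)=\mathbf X_M^\top\overline\pi$. The two statistics are
$$Z_N=\overline G_N^{-1/2}\mathbf X_M^\top(Y-\overline\pi),\qquad U_N=\overline G_N^{-1/2}H_N(\overline\theta)(\widehat\theta-\overline\theta).$$

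The hypotheses in [DDC] are as follows.

- **(C1)** $\sum_{i=1}^N|1-2\overline\pi_i|\,\big\|\mathbf X_{[i-1],M}^\top\overline\Gamma_{[i-1],[i-1]}\mathbf X_{[i-1],M}\big\|_F^{1/2}=o(N)$.
- **(C2)** The numbers $\overline\pi_i(1-\overline\pi_i)$ are bounded away from zero, uniformly in $i$ and $N$.
- **(C2′)** The same holds for the numbers $\sigma'((\mathbf X_M\overline\theta)_i)$.
- **(C3)** The quantity $\mathrm{Tr}[\overline G_N^{-1}\mathbf X_M^\top\overline\Gamma\mathbf X_M]=\overline{\mathbb E}\|Z_N\|^2$ is bounded.

Their Theorem 2 (*saturated model*) asserts that (D), (C1) and (C2) imply $Z_N\Rightarrow\mathcal N(0,\mathrm{Id})$ under $\overline{\mathbb P}$. Their Theorem 3 (*selected model*) adds (C2′), (C3) and $\eta^*=\mathbf X_M\theta^*$ for some $\theta^*$, and asserts that $U_N\Rightarrow\mathcal N(0,\mathrm{Id})$. Both are phrased through projections on unit vectors, which is equivalent by the Cramér–Wold device.

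### 1.4 Related works

We are not aware of an earlier counterexample to these two theorems. The phenomenon behind ours is well known, as are our tools.

- **Non-Gaussian laws after selection.** See Leeb and Pötscher [LP] for conditional limits, and Lee et al. [LSST] for exact truncated Gaussian laws after the linear lasso. Taylor and Tibshirani [TT] and Shen, Gregory and Huang [SGH] carry the truncated Gaussian approach over to generalized linear models. The linearization in our Proposition 2 follows [TT] and Knight and Fu [KF].
- **Selective likelihoods.** Conditioning an exponential family on an event gives another exponential family, a fact central to Fithian, Sun and Taylor [FST]. The closest work to our Theorem 2 is by García Rasines and Young [RY]. They approximate selection models by Gaussian selection models, using ratios of selection probabilities and the conditional moment generating function, as we do. They treat i.i.d. samples and non-vanishing selection probabilities, under a regularity condition on the score or on the selection function. We ask only when the limit is an ordinary Gaussian, which lets us handle fixed designs and arbitrary events.
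- **From the score to the MLE.** Localizing the MLE by convexity is classical; see Fahrmeir and Kaufmann [FK] and Hjort and Pollard [HP]. Lemma 2 is a deterministic version of that argument.
- **Other ingredients.** Inequality (5) is the standard level-one inequality on the cube; see [IMR]. Proposition 1 uses the classical construction of pairwise independent bits from parities. For the failure of the CLT under pairwise independence, see Janson [J].

### 1.5 Contributions and organization of the paper

**Negative results (Section 2).**

1. Theorems 2 and 3 of [DDC] are false (Theorem 1).
2. Their conclusions cannot be decided from $\mathbf X_M$, $\lambda$, $\pi^*$, $\overline\pi$ and $\overline\Gamma$ (Proposition 1).

**Positive results (Section 3).**

3. We replace (C1) by a condition on the selection probability. This condition is also necessary when that probability stays away from zero (Theorem 2).
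4. We show that the two CLTs are equivalent, without using (C1) or (C3) (Theorem 3).
5. For fixed $d$ and $\lambda$ of order $\sqrt N$, we determine exactly which bounded signals in the selected model satisfy the CLTs (Proposition 2).

**Outline.** The counterexample is proved where it is stated. The remaining theorems and propositions are proved in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Subscripts extract submatrices, and $-M$ is the complement of $M$. Scalar functions act entrywise. The arrow $\Rightarrow$ denotes convergence in distribution, under $\overline{\mathbb P}$ unless stated otherwise. Convergence of $U_N$ includes the existence of $\widehat\theta$ with probability tending to one.

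## 2 Counterexamples

### 2.1 The global null

**Theorem 1.** *Let $\vartheta^*=0$.*

*(a) For every design satisfying (D) and every nonempty $E_M$, conditions (C1), (C2) and (C2′) hold. However,*
$$\|Z_N\|\ge 2\lambda/\sqrt{CN}\quad\text{everywhere on }E_M .$$
*Hence $Z_N\not\Rightarrow\mathcal N(0,\mathrm{Id})$ whenever $\limsup\lambda/\sqrt N>0$.*

*(b) Take $d=s=1$, $\mathbf X=\mathbf 1$ and $\lambda=\frac12\lceil2\sqrt N\rceil-\frac14$ for $N\ge4$, with $\lambda=\frac14$ for $N\le3$. All the hypotheses of [DDC, Theorems 2 and 3] hold. Yet both $Z_N$ and $U_N$ converge to the law of a standard Gaussian variable $g$ conditioned on $|g|\ge2$.*

*Proof.* (a) Since $\xi(-t)=\xi(t)-t$, the lasso objective is invariant under $(\vartheta,Y)\mapsto(-\vartheta,\mathbf 1-Y)$. Thus $\widehat S(\mathbf 1-Y)=-\widehat S(Y)$, and $E_M$ is stable under $Y\mapsto\mathbf 1-Y$. The law $\overline{\mathbb P}$ is uniform on $E_M$, so $\overline\pi=\frac12\mathbf 1$ and $\overline\theta=0$. Every term in (C1) is therefore zero, and the numbers in (C2) and (C2′) all equal $1/4$.

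Let $Y\in E_M$, take $S$ and $\theta$ as in (2), and put
$$\rho=\mathbf X_M^\top(Y-\tfrac12\mathbf 1)=\lambda S+\mathbf X_M^\top\big(\sigma(\mathbf X_M\theta)-\tfrac12\mathbf 1\big).$$
If $\theta=0$, then $\|\rho\|_\infty=\lambda$. Otherwise, $t(\sigma(t)-\frac12)\ge0$ gives $\theta^\top\rho\ge\lambda\|\theta\|_1$, so again $\|\rho\|_\infty\ge\lambda$. The bound follows from $\overline G_N\preceq\frac14CN\,\mathrm{Id}$. It rules out a standard Gaussian limit, which would charge every ball around the origin.

(b) Condition (D) holds with $K=c=C=1$, and the selected model holds with $\theta^*=0$. Let $b=\sum_i(2y_i-1)$, so that $Z_N=b/\sqrt N$.

By (1), if $|b|<2\lambda$ then the minimizer is zero and $|\widehat S|<1$. If $|b|>2\lambda$, the minimizer is nonzero. Equality cannot occur because $2\lambda$ is not an integer, so the non-degeneracy Assumption 1 of [DDC] also holds. For $N\ge4$ we get
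$$E_M=\{|b|\ge\lceil2\sqrt N\rceil\}=\{|Z_N|\ge2\},$$
and this set contains $Y=\mathbf 1$.

By the de Moivre–Laplace theorem, $\mathbb P(E_M)\to\Pr(|g|\ge2)>0$ and $Z_N$ has the stated conditional limit. Moreover $\overline{\mathbb E}Z_N^2\le1/\mathbb P(E_M)$, which proves (C3). Finally, unless $Y$ is constant, the MLE exists and $U_N=\sqrt N\operatorname{artanh}(Z_N/\sqrt N)$. So $U_N$ has the same limit as $Z_N$. ∎

In example (b), the $5\%$ test that compares $Z_N^2$ with the $\chi^2_1$ quantile $3.84$ rejects the true null with conditional probability one.

**Remark (the faulty step).** The proof in [DDC, Appendix E.4] bounds covariances using an independent copy $W'$ of a random variable $W$. It bounds $\mathbb E(W-W')^2$, which equals $2\operatorname{Var}(W)$, by the smaller quantity $2\operatorname{Var}(|W|)$. For $W=y_i-\overline\pi_i$ one has
$$\operatorname{Var}(|W|)=(1-2\overline\pi_i)^2\operatorname{Var}(W).$$
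This is how the factor $|1-2\overline\pi_i|$ enters the second Lindeberg condition there. That factor vanishes under the global null, however dependent the coordinates are.

### 2.2 Two moments do not suffice

One might hope to repair (C1) with another condition on $\overline\pi$ and $\overline\Gamma$. The next result shows that any such sufficient condition would have to exclude even fair coins conditioned on an event of probability tending to one.

**Proposition 1.** *Let $\vartheta^*=0$, $M=\{1\}$, $\mathbf X_M=\mathbf 1$ and $\lambda=1/4$. There are two sequences of designs with the same $\overline\pi$ and $\overline\Gamma$ for every $N$, such that:*

- *for the first, $\mathbb P(E_M)\to1$ and $Z_N,U_N\Rightarrow\mathcal N(0,1)$;*
- *for the second, $Z_N,U_N\Rightarrow0$ along $N=2^n-1$.*

The second design has exponentially many columns, which (D) allows. The proof is in Section A.4.

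## 3 Corrected conditional central limit theorems

### 3.1 Preliminaries

For $h\in\mathbb R^s$, let
$$p_N(h)=\mathbb P_{\eta^*+\mathbf X_Mh/\sqrt N}(E_M).$$
This is the probability of selecting $M$ after its coefficients have been shifted by $h/\sqrt N$. In place of (C1), we use the *flatness condition*
$$p_N(h)/p_N(0)\longrightarrow1\qquad\text{for every fixed }h\in\mathbb R^s. \tag{F}$$

We also use the following lower bounds, for some $\kappa>0$ and all large $N$.

- **(G)** $\overline G_N\succeq\kappa N\,\mathrm{Id}$.
- **(H)** $\overline\theta$ exists and $H_N(\overline\theta)\succeq\kappa N\,\mathrm{Id}$.

Under (D), these follow from (C2) and (C2′) respectively. The next two theorems put no restriction on $d$, $\lambda$ or $\mathbf X_{-M}$. In fact, they hold for any nonempty event in place of $E_M$.

### 3.2 The saturated model

**Theorem 2.** *Assume (D) and (G).*

*(a) If $\log p_N(0)=o(N)$ and (F) holds, then $Z_N\Rightarrow\mathcal N(0,\mathrm{Id})$. Moreover, $\overline G_N^{-1/2}\mathbf X_M^\top(\overline\pi-\pi^*)\to0$.*

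*(b) If $\liminf p_N(0)>0$ and $Z_N\Rightarrow\mathcal N(0,\mathrm{Id})$, then (F) holds.*

The proof, in Section A.1, rests on one identity. The conditional moment generating function of the normalized score is the unconditional one multiplied by $p_N(h)/p_N(0)$. No limit theorem for dependent variables is needed.

### 3.3 The selected model

**Theorem 3.** *Assume (D), (G) and (H). There are constants $\varepsilon,L_0>0$, depending only on $s,K,C$ and $\kappa$, such that the following holds for all large $N$. For every $Y$ with $\|Z_N\|\le\varepsilon\sqrt N$, the MLE exists and*
$$\|U_N-Z_N\|\le L_0\|Z_N\|^2/\sqrt N. \tag{3}$$
*Moreover, $U_N\Rightarrow\mathcal N(0,\mathrm{Id})$ if and only if $Z_N\Rightarrow\mathcal N(0,\mathrm{Id})$. In particular, both parts of Theorem 2 hold with $U_N$ in place of $Z_N$.*

The passage from $Z_N$ to $U_N$ is the subject of [DDC, Appendix E.5 and E.6]. Theorem 3 recovers that implication in full and adds a rate and a converse. It needs neither (C3) nor the assumption $\eta^*=\mathbf X_M\theta^*$. The proof is in Section A.2.

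### 3.4 Discussion

Condition (F) has to be checked in each setting. We do so in two.

**Stable selection, in any dimension.** If $p_N(0)\to1$, then (F) holds; see the end of Section A.1.

**Random selection, in fixed dimension.** When $\lambda$ is of order $\sqrt N$, flatness is a condition on the signal strength.

**Proposition 2.** *Fix $d$ and $M$, and let (D) hold with the whole matrix $\mathbf X$ in place of $\mathbf X_M$. Assume that $\eta^*=\mathbf X_M\theta^*$, where $\theta^*$ may depend on $N$ but stays bounded, and that $\lambda/\sqrt N\to\ell\in(0,\infty)$. Then $\liminf p_N(0)>0$, and*
$$Z_N\Rightarrow\mathcal N(0,\mathrm{Id})\iff U_N\Rightarrow\mathcal N(0,\mathrm{Id})\iff\sqrt N\min_k|\theta_k^*|\to\infty .$$

The proof is in Section A.3. In this setting the CLTs hold for every fixed $\theta^*$ with nonzero entries. They fail throughout the regime $\vartheta^*=o(N^{-1/2})$ proposed in [DDC, Section 5.4].

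**Consequences for SIGLE.** The $\chi^2$ calibration and the confidence regions in [DDC, Appendices B and C] are derived from the two false theorems, so they need a different justification. Appendix B.3 there already reports that this calibration can be anti-conservative for large $N$. The calibration by simulation under the null, used in the body of [DDC], does not rely on the CLTs.

**What is left open.** When $p_N(0)\to0$, we give a sufficient condition only.

## Appendix A. Proofs

**Guidelines for the Appendix.** Sections A.1 and A.2 contain the entire proof of the corrected CLTs. Sections A.3 and A.4 prove the two propositions.

Besides elementary facts on weak convergence, we use three classical results.

- If moment generating functions converge at every point of $\mathbb R^s$ to that of a Gaussian law, then the laws converge to it ([Cu], with the Cramér–Wold device).
- Sums of independent centered vectors, each bounded by a deterministic $o(1)$, converge to $\mathcal N(0,J)$ if their covariance matrices converge to $J$ (Lindeberg).
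- If $\int f(t)e^{h^\top t}dt$ converges absolutely and vanishes for all $h\in\mathbb R^s$, then $f=0$ almost everywhere.

The last two are needed only for the examples and for Proposition 2. Below, $w_i\in\mathbb R^s$ is the $i$-th row of $\mathbf X_M$, so $\|w_i\|\le K\sqrt s$.

### A.1 Proof of Theorem 2

Set
$$T_N=\frac{\mathbf X_M^\top(Y-\pi^*)}{\sqrt N},\qquad m_N=\overline{\mathbb E}T_N,\qquad A_N=\frac1N\sum_i\pi_i^*(1-\pi_i^*)w_iw_i^\top,\qquad\overline A_N=\frac{\overline G_N}N .$$
Then $Z_N=\overline A_N^{-1/2}(T_N-m_N)$.

For $v\in\mathbb R^N$, let $\Lambda(v)=\sum_i\{\xi(\eta_i^*+v_i)-\xi(\eta_i^*)-\pi_i^*v_i\}$. Taylor's formula gives $0\le\Lambda(v)\le\|v\|^2/8$. The density of $\mathbb P_{\eta^*+v}$ with respect to $\mathbb P$ is $\exp(v^\top(Y-\pi^*)-\Lambda(v))$. Integrating it over $E_M$ yields
$$\overline{\mathbb E}\,e^{v^\top(Y-\pi^*)}=e^{\Lambda(v)}\,\frac{\mathbb P_{\eta^*+v}(E_M)}{\mathbb P(E_M)}. \tag{4}$$
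We apply (4) twice.

First take $v=4\delta$, where $\delta=\overline\pi-\pi^*$. Jensen's inequality gives $e^{4\|\delta\|^2}\le e^{2\|\delta\|^2}/p_N(0)$, that is,
$$\|\delta\|^2\le\tfrac12\log(1/p_N(0)). \tag{5}$$
Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, condition (D) gives
$$\|\overline A_N-A_N\|\le sK^2\|\delta\|/\sqrt N,\qquad\|m_N\|\le\sqrt C\,\|\delta\|. \tag{6}$$
Thus $\overline A_N-A_N\to0$ in both (a) and (b). It suffices to prove each conclusion along a further subsequence of an arbitrary subsequence. By (D) and (G), we may therefore assume that $A_N$ and $\overline A_N$ converge to the same positive definite matrix $A$.

Next take $v=\mathbf X_Mh/\sqrt N$. Its entries are $O(N^{-1/2})$, so $\Lambda(v)=\frac12h^\top A_Nh+O(N^{-1/2})$. Hence
$$\overline{\mathbb E}\,e^{h^\top T_N}=e^{h^\top Ah/2+o(1)}\,\frac{p_N(h)}{p_N(0)}. \tag{7}$$

**(a)** By (F) and (7), $T_N\Rightarrow\mathcal N(0,A)$. The exponential moments in (7) are bounded in $N$, so $T_N$ is uniformly integrable and $m_N\to0$. Both conclusions follow.

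**(b)** By (5) and (6), $m_N$ is bounded, so we may assume $m_N\to m$. Then $T_N=\overline A_N^{1/2}Z_N+m_N\Rightarrow\mathcal N(m,A)$. Since $p_N(2h)\le1$, formula (7) at $2h$ shows that $e^{h^\top T_N}$ is bounded in $L^2$. Its mean therefore converges to $e^{h^\top m+h^\top Ah/2}$, and (7) gives
$$p_N(h)/p_N(0)\to e^{h^\top m}.$$
The left side is at most $1/p_N(0)$, so $e^{h^\top m}$ is a bounded function of $h$. This forces $m=0$, which proves (F). ∎

**The case $p_N(0)\to1$.** With $v=\mathbf X_Mh/\sqrt N$, the same density and the Cauchy–Schwarz inequality give
$$1-p_N(h)\le e^{\Lambda(2v)/2}\sqrt{1-p_N(0)}\le e^{C\|h\|^2/4}\sqrt{1-p_N(0)}\to0 .$$
So (F) holds, as stated in Section 3.4.

### A.2 Proof of Theorem 3

**Lemma 2.** *Let $L=(K\sqrt s)^3$, and let $\theta_0$ satisfy $B:=H_N(\theta_0)/N\succeq\kappa\,\mathrm{Id}$. Define*
$$\Phi(u)=\frac{\Xi(\theta_0+u/\sqrt N)-\Xi(\theta_0)}{\sqrt N}.$$
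*Then, for all $u\in\mathbb R^s$,*
$$\|\Phi(u)-Bu\|\le L\|u\|^2/\sqrt N. \tag{8}$$
*If $\|t\|\le\kappa^2\sqrt N/(6L)$, the equation $\Phi(u)=t$ has a solution with $\|u\|\le3\|t\|/\kappa$.*

*Proof.* Since $|\sigma''|\le1$, Taylor's formula bounds the left side of (8) by $N^{-3/2}\sum_i\|w_i\|(w_i^\top u)^2$. This proves (8).

If $t=0$, take $u=0$. Otherwise let $r=3\|t\|/\kappa$, so that $Lr/\sqrt N\le\kappa/2$. The map $\Phi-t$ is the gradient of
$$f(u)=\sum_i\xi\big(w_i^\top(\theta_0+u/\sqrt N)\big)-u^\top\big(t+\Xi(\theta_0)/\sqrt N\big).$$
On the sphere $\|u\|=r$, inequality (8) gives
$$u^\top\nabla f(u)\ge\kappa r^2-\tfrac12\kappa r^2-\tfrac13\kappa r^2>0 .$$
So the minimum of $f$ over the closed ball of radius $r$ is attained in the interior, at a point where $\Phi(u)=t$. ∎

Apply the lemma with $\theta_0=\overline\theta$ and
$$t=\overline A_N^{1/2}Z_N=\big(\mathbf X_M^\top Y-\Xi(\overline\theta)\big)/\sqrt N .$$
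The equation $\Phi(u)=t$ says exactly that $\widehat\theta=\overline\theta+u/\sqrt N$. In that case $U_N=\overline A_N^{-1/2}Bu$ and $Z_N=\overline A_N^{-1/2}\Phi(u)$, so (8) gives
$$\|U_N-Z_N\|\le\kappa^{-1/2}L\|u\|^2/\sqrt N. \tag{9}$$

We have $\|t\|\le\sqrt C\|Z_N\|$. Put $\varepsilon=\kappa^2/(6L\sqrt C)$. If $\|Z_N\|\le\varepsilon\sqrt N$, the lemma provides a solution with $\|u\|\le3\sqrt C\|Z_N\|/\kappa$. This proves (3) with $L_0=9CL\kappa^{-5/2}$.

If $Z_N$ converges in distribution, it follows that $\widehat\theta$ exists with probability tending to one and that $U_N-Z_N\to0$ in probability. Conversely, whenever $\widehat\theta$ exists we have $\|u\|=\|B^{-1}\overline A_N^{1/2}U_N\|\le\sqrt C\|U_N\|/\kappa$. So if $U_N$ converges in distribution, (9) again gives $U_N-Z_N\to0$ in probability. Slutsky's lemma concludes the proof. ∎

### A.3 Proof of Proposition 2

Every subsequence has a further subsequence along which
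$$N^{-1}\mathbf X^\top\mathrm{Diag}(\sigma'(\eta^*))\mathbf X\to J,\qquad\sqrt N\theta^*\to\mu\in[-\infty,\infty]^s .$$
The matrix $J$ is positive definite because the entries of $\eta^*$ are bounded. In the first two steps we work along such a subsequence, and write $A=J_{M,M}$ and $Q=J_{-M,M}A^{-1}$.

**First step: the limit of $p_N$.** Fix $h$, put $\theta_h=\theta^*+h/\sqrt N$, and work under the unconditional law $\mathbb P_{\mathbf X_M\theta_h}$. Lindeberg's theorem gives
$$V_N:=N^{-1/2}\mathbf X^\top(Y-\sigma(\mathbf X_M\theta_h))\Rightarrow V\sim\mathcal N(0,J).$$

Fix $S\in\{\pm1\}^s$. By Lemma 2 at $\theta_0=\theta_h$, with probability tending to one the equation in (2) has a solution $\theta=\theta_h+u_S/\sqrt N$. This solution is unique, and
$$u_S=A^{-1}\big((V_N)_M-\ell S\big)+o_P(1).$$
All entries of $\mathbf X$ are bounded, so the Taylor expansion used for (8) also gives
$$N^{-1/2}\mathbf X_{-M}^\top(Y-\sigma(\mathbf X_M\theta))=(V_N)_{-M}-Q(V_N)_M+\ell QS+o_P(1).$$

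The Gaussian vector $R=V_{-M}-QV_M$ is nondegenerate and independent of $V_M$. Put $q_S=\Pr(\|R+\ell QS\|_\infty<\ell)>0$, with $q_S=1$ if $d=s$. The limiting constraints in (2) have boundaries of probability zero, and the events for distinct $S$ are disjoint. Lemma 1 therefore yields
$$p_N(h)\to p(h):=\mathbb E\,q(V_M+Ah),$$
where
$$q(t)=\sum_Sq_S\,\mathbb 1\big\{S_k\big(\mu+A^{-1}(t-\ell S)\big)_k>0\ \ \forall k\big\}.$$
The function $q$ is positive on a nonempty open set, so $p(0)>0$.

**Second step: when is $p$ constant?** If every $\mu_k$ is infinite, then $q$ is constant, and so is $p$.

Suppose instead that $I=\{k:|\mu_k|<\infty\}$ is nonempty. Set $(u_k^0,S_k^0)=(-\mu_k,0)$ for $k\in I$, and $(u_k^0,S_k^0)=(0,\operatorname{sign}\mu_k)$ otherwise. Let $t^0=Au^0+\ell S^0$.

If $q(t)>0$, then $t=Au+\ell S$ for some $u$ and $S$ with $S_k(\mu_k+u_k)>0$ for all $k$. Thus $S=S^0$ outside $I$, and
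$$(S-S^0)^\top(u-u^0)=\sum_{k\in I}S_k(\mu_k+u_k)\ge0 .$$
Expanding the quadratic form gives
$$(t-t^0)^\top A^{-1}(t-t^0)\ge\ell^2(S-S^0)^\top A^{-1}(S-S^0)\ge\ell^2/\|A\|.$$
So $q$ vanishes on a neighbourhood of $t^0$.

Let $\varphi_A$ be the density of $\mathcal N(0,A)$. If $p$ were constant, then $\int(q(t)-p(0))\varphi_A(t)e^{h^\top t}dt=0$ for all $h$. This would give $q=p(0)>0$ almost everywhere, a contradiction.

**Third step: conclusion.** Since the initial subsequence was arbitrary, $\liminf p_N(0)>0$, and (F) holds if and only if $\sqrt N\min_k|\theta_k^*|\to\infty$.

It remains to check (G) and (H). The matrices $A_N=H_N(\theta^*)/N$ are uniformly positive definite. The bounds (5) and (6) use only (D), and they give $\overline A_N=A_N+o(1)$ and $m_N=O(1)$. The first of these estimates proves (G). Lemma 2 with $\theta_0=\theta^*$ and $t=m_N$ shows that, for large $N$, $\overline\theta$ exists and equals $\theta^*+O(N^{-1/2})$. Hence $H_N(\overline\theta)/N=A_N+o(1)$, which proves (H). Theorems 2 and 3 now give the result. ∎

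### A.4 Proof of Proposition 1

For both designs, $\overline\pi=\frac12\mathbf 1$ by Theorem 1(a). Hence $Z_N=N^{-1/2}\sum_i(2y_i-1)$ and $U_N=\sqrt N\operatorname{artanh}(Z_N/\sqrt N)$ for nonconstant $Y$, so it is enough to study $Z_N$.

**The first design.** Take $\mathbf X=\mathbf 1$. As in Theorem 1(b), $E_M=\{\sum_iy_i\ne N/2\}$. Thus $\mathbb P(E_M)\to1$ and $Z_N\Rightarrow\mathcal N(0,1)$. For odd $N$, the event $E_M$ is the whole cube and $\overline\Gamma=\frac14\mathrm{Id}$.

**A pairwise independent set.** Let $N=2^n-1$ with $n\ge3$, and index the coordinates by the nonzero vectors $i\in\mathbb F_2^n$. Define
$$\mathcal R=\big\{(\langle a,i\rangle+b\bmod2)_i:\ a\in\mathbb F_2^n,\ b\in\mathbb F_2\big\}.$$
This set contains $0$ and is stable under $Y\mapsto\mathbf 1-Y$.

Draw $a$ and $b$ uniformly, so that $Y$ is uniform on $\mathcal R$. Each $y_i$ is a fair bit, and so is $y_i+y_j\bmod2$ for $i\ne j$. The covariance matrix of $Y$ is therefore $\frac14\mathrm{Id}$. If $a\ne0$, the form $\langle a,\cdot\rangle$ is balanced on $\mathbb F_2^n$, so $|\sum_i(2y_i-1)|=1$. Hence $|Z_N|=N^{-1/2}$ with probability $1-2^{-n}$.

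**The second design.** We realize $\mathcal R$ as a selection event. For $z\in\{0,1\}^N\setminus\mathcal R$, let $v_z=z-(N^{-1}\sum_iz_i)\mathbf 1$. This vector is orthogonal to $\mathbf 1$. As $z$ is not constant, the entries of $v_z$ are nonzero and have the signs of $2z-\mathbf 1$. Thus
$$|v_z^\top Y|=\tfrac12|v_z^\top(2Y-\mathbf 1)|$$
is maximal over the cube exactly at $Y=z$ and $Y=\mathbf 1-z$. Choose a multiple $x_z$ of $v_z$ such that $|x_z^\top Y|>\lambda$ at these two points and $|x_z^\top Y|<\lambda$ at all others.

Let $\mathbf X$ have first column $\mathbf 1$ and remaining columns $x_z$. Since $N$ is odd, the analysis of the first design shows that, for every $Y$, some pair $(S,\theta)$ satisfies the first two conditions in (2). Since $x_z\perp\mathbf 1$, the third condition reads $\max_z|x_z^\top Y|<\lambda$, which means $Y\in\mathcal R$. Therefore $E_M=\mathcal R$.

For all other $N$, use the first design. Zero columns can be added to make $d$ nondecreasing in $N$, as [DDC] requires, without changing any selection event. ∎
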